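# Mean Estimation from Doubly Corrupted Batches: Minimax Rates Against an Oblivious Adversary and a Computational Barrier at $\sqrt\alpha$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the double corruption model of Aliakbarpour, Braverman, Liu and Yin, $N$ users hold $n$ samples each from a distribution on $\mathbb R^d$ with bounded covariance. An $\varepsilon$-fraction of the users is arbitrary, and every other user has $k=\alpha n$ corrupted samples. Their polynomial-time algorithm has error $O(\sqrt\alpha)$, which they prove optimal when $k\ge4\log(4/\varepsilon)$. We ask how far this error can be improved without that condition, even if the adversary must commit before the clean data are drawn.

Statistically, the error then tends to zero, although a constant fraction of every batch consists of arbitrary points. At constant confidence and for $N\gtrsim d$, the minimax error is
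$$\sqrt\alpha\,\Big(\varepsilon+\frac dN\Big)^{\frac1{2k+2}}+\alpha\,\varepsilon^{\frac1{4k+2}}+\min\Big\{\alpha,\ \sqrt\alpha\,N^{-\frac1{4k+2}}\Big\}.$$
This holds up to universal constants if $d\le2^k$ or the rate is at least $\alpha$, and up to a factor $O(\min\{k^2,\log N\})$ in general.

Computationally, $\sqrt\alpha$ remains a barrier. Even for $\varepsilon=0$, a statistical query algorithm with error $o(\sqrt\alpha)$ needs tolerance $(\alpha d)^{-\Omega(k)}$ or superpolynomial resources. This lower bound also applies to the original model.

## 1 Introduction

Adding data does not usually remove the effect of contamination. If an $\alpha$-fraction of a sample is arbitrary and the clean distribution has bounded variance, every estimator of the mean has error $\Omega(\sqrt\alpha)$ at every sample size. This remains true when the outliers are chosen without looking at the clean points.

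Aliakbarpour, Braverman, Liu and Yin [ABLY26] study data that arrive in batches. Some batches are entirely unreliable, and each of the others contains a bounded number of outliers. Their sum-of-squares algorithm reaches error $O(\sqrt\alpha)$. Their matching lower bound uses an adversary that inspects every batch, erases its rare points, and spends the user-level budget on batches with too many of them.

That argument says nothing about $\sqrt\alpha$ when unreliable users are very rare. It also does not cover faults that are unrelated to the surviving records, such as $k$ broken sensors in every array of $n$. We determine what is possible for such faults. The error decays polynomially in $\varepsilon$ and $1/N$, with two different exponents separated by a plateau at $\alpha$. However, once $\alpha n$ is large, efficient statistical query algorithms cannot obtain any of this gain.

### 1.1 Problem Setup

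**Definition 1.1 (Oblivious double corruption).** Let $k=\alpha n$ be a positive integer. Before the clean data are drawn, an adversary who knows the distribution and the estimator chooses:

1. a set $\mathcal B\subseteq[N]$ of at most $\varepsilon N$ bad users, together with their batches;
2. for every $i\notin\mathcal B$, a set $J_i\subseteq[n]$ of $k$ positions and arbitrary points $y_{ij}$ for $j\in J_i$.

All other entries are then drawn independently from the clean distribution. The estimator sees the resulting array $(x_{ij})$, but not $\mathcal B$ or the sets $J_i$.

The adversary may randomize. In particular, it can corrupt fewer than $k$ entries by drawing some $y_{ij}$ from the clean distribution.

**Problem 1.2.** The clean distribution $P$ on $\mathbb R^d$ has mean $\mu$ and covariance $\Sigma\preceq\mathbb I_d$. Estimate $\mu$ in $\ell_2$ distance under Definition 1.1. We write $\mathfrak M$ for the infimum of the errors that can be guaranteed with probability $1-\delta$.

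**Special cases.** With a single batch, this is ordinary contamination, and the error is $\Omega(\sqrt\alpha)$. Without sample-level corruption, it is robust estimation from the batch means, and the error is $\Theta(\sqrt{(\varepsilon+d/N)/n})$.

**Difficulty of the problem.** Pooling the samples discards the per-batch budget and restores the $\sqrt\alpha$ floor. Trimming each batch introduces a bias that averaging over users does not remove. This leads to our question.

**Question 1.3.** *How far below $\sqrt\alpha$ can the error go, and can an efficient algorithm get there?*

**Relation to existing corruption models.** An oblivious adversary is a legal adversary in [ABLY26]. All our lower bounds therefore hold in their model, including its heterogeneous version. Our upper bounds need obliviousness: an adversary who sees each batch forces error $\Omega(\alpha)$ for every $N$ (Proposition E.5).

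### 1.2 Main Results

Throughout, $c,C>0$ denote universal constants, $\alpha\le1/100$ and $\delta\le1/10$. Define
$$\gamma=\frac{\log(1/\delta)}N,\qquad \rho=\varepsilon+\gamma+\frac dN,\qquad
\Delta^*=\sqrt\alpha\,\rho^{\frac1{2k+2}}+\alpha\,\varepsilon^{\frac1{4k+2}}+\min\big\{\alpha,\sqrt\alpha\,\gamma^{\frac1{4k+2}}\big\}.$$

**Theorem 1.4 (Minimax rate).** *If $\rho\le c$, then*
$$c\,\Delta^*\le\mathfrak M\le C\min\{k^2,\log(1/\rho)\}\,\Delta^*.$$
*If moreover $\Delta^*\ge\alpha$ or $d\le2^k$, then $\mathfrak M\le C\Delta^*$.*

For $d=1$, $\varepsilon=0$ and constant $\delta$, there are three regimes.

| Number of users | Minimax error |
|---|---|
| $C\le N\le\alpha^{-(k+1)}$ | $\sqrt\alpha\,N^{-1/(2k+2)}$ |
| $\alpha^{-(k+1)}\le N\le\alpha^{-(2k+1)}$ | $\alpha$ |
| $N\ge\alpha^{-(2k+1)}$ | $\sqrt\alpha\,N^{-1/(4k+2)}$ |

In any dimension, the rate is of order $\sqrt\alpha$ exactly when $k\gtrsim\log(1/\rho)$. So for $N\ge d/\varepsilon$ and constant $\delta$, the condition in [ABLY26] is, up to constants, the threshold at which an oblivious adversary can force their rate.

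For the computational result, call $M$ a *batch law for $P$* if it is the law of one good batch under some randomized oblivious adversary. A statistical query (SQ) algorithm [Kea98] adaptively submits functions $\psi:(\mathbb R^d)^n\to[-1,1]$ of an entire batch. It receives $\mathbb E_M\psi$ up to an adversarial error $\tau$, the tolerance. One thinks of $\tau^{-2}$ as the number of users.

**Theorem 1.5 (Computational barrier).** *Let $\varepsilon=0$, $\alpha d\ge C$ and $\tau\ge(\alpha d)^{-k/13}$. Suppose an SQ algorithm has error at most $c\sqrt\alpha$ with probability $2/3$, for every $P$ with $\Sigma\preceq\mathbb I_d$ and every batch law for $P$. Then it makes at least $\tau^2\exp(c(\alpha d)^{1/3})$ queries.*

Suppose that $\alpha n\to\infty$ and $\alpha d\ge d^{\Omega(1)}$. Then no SQ algorithm with polynomially many queries and inverse-polynomial tolerance improves on [ABLY26] by more than a constant factor, however small $\varepsilon$ is.

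For $\varepsilon=0$, Theorem 1.4 shows that $2^{O(k)}d$ users suffice statistically to beat $\sqrt\alpha$ by any fixed factor. When $n\le d$, a simple algorithm does so with $d^{O(k)}$ users and time (Corollary D.2). The linear dependence on $k$ in the exponent of Theorem 1.5 is therefore the natural one.

**Algorithmic ideas.** Any $2k+1$ entries of a good batch include at least $k+1$ clean ones. The expected product of $x_{ij}-\theta$ over these entries therefore has a root of multiplicity $k+1$ at the mean. Our main estimator averages such polynomials over users and returns the *median of the roots*.

**Remark 1.6.** We do not know whether the factor $\min\{k^2,\log(1/\rho)\}$ can be removed. Our upper bounds also require a common clean distribution. The heterogeneous rate remains open.

### 1.3 Related Work

**Learning from corrupted batches.** The untrusted batch model is due to Qiao and Valiant [QV18], and efficient algorithms followed in [CLM20, JO20]. Recent work treats batch-level contamination together with privacy [NBY26] or task heterogeneity [TLA26]. The closest work is [ABLY26]. We know of no earlier rate for oblivious outliers with a per-batch budget.

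**Weaker adversaries.** For unbatched data, oblivious and adaptive adversaries are equivalent up to polynomial changes in sample size [BV25], although they are separated for mean testing [CHLLN23]. Consistent estimation is possible under mean-shift contamination [DIKP25, DIKL26], where outliers must contain the same noise as inliers. Our outliers have no prescribed form.

**Mixture models.** The exponent $1/(4k+2)$ also governs mixtures with $k+1$ components [HK18, WY20]. Likewise, $2k+1$ is the group size that identifies such mixtures nonparametrically [VS19]. Our warm-up estimator is modeled on Lindsay's smallest-root estimator of a common variance [Lin89]. The appearance of different exponents for $d/N$ and $1/N$ parallels Gaussian location mixtures [DWYZ23].

**Statistical query lower bounds.** We use the pairwise correlation method of [FGRVX17] with moment matching, following the approach of [DKS17].

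## 2 Technical Overview

**Notation.** We write $e_j(b)$ for the $j$-th elementary symmetric polynomial of a vector $b$. For a polynomial $q$, $\|q\|_1$ is the sum of the absolute values of its coefficients. Roots are counted with multiplicity. For a function $g$ of one sample, $\mathbb Eg$ is its mean under $P$. Constants may change from line to line.

### 2.1 Background: The Mean as a Root

Let $d=1$ and $r>k$. The expectation of $e_r(x_{i1}-\theta,\dots,x_{in}-\theta)$ is divisible by $(\mu-\theta)^{r-k}$. Ideally, this statistic detects a displacement $\Delta$ using $(C\alpha/\Delta^2)^r$ users.

At $r=k+1$, the mean is one of $k+1$ roots. At $r=2k+1$, it accounts for a majority of the roots. These two degrees give the two exponents.

### 2.2 One Dimension: Choosing the Root

For a nonnegative function with a small mean, outliers can hardly pull the statistic downward. An extreme root then identifies the mean, and degree $k+1$ suffices. This handles all of $P$ when $\Delta\ge\alpha$, and its far tails otherwise.

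The remaining bulk needs degree $2k+1$, which raises two obstacles. First, the statistic is unbounded, so bad users have too much influence. We weight the product over each set $S$ by a Gaussian window in the entries *outside* $S$. This bounds the statistic and preserves the multiple root exactly.

Second, outliers can inflate the variance of the statistic for a function $g$ without increasing its mean. We apply it to $g+\kappa g^2$ for a grid of values $\kappa$. For most of these values, inflated variance forces an inflated signal.

### 2.3 Extending to High Dimension, and Lower Bounds

A union bound over directions would attach $d/N$ to the worse exponent. Instead, we use a lower degree to obtain $O(k)$ candidate vectors, and then estimate within their span.

The lower bounds with exponent $1/(2k+2)$ use rare points, which the adversary can imitate unless more than $k$ occur in one batch. Those with exponent $1/(4k+2)$ use Hermite's identity from Padé approximation. The main step there is to show that the signed measures in the identity are valid batch laws.

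# Appendix

**Roadmap.** Appendix A collects tools. Appendix B treats nonnegative functions. Appendices C and D prove the upper bounds in one and many dimensions. Appendix E proves the lower bounds.

## A Preliminaries

In the upper bounds we condition on the adversary's choices, so the outliers are fixed. Multiplying $\varepsilon$, $\gamma$ or $\rho$ by $C^k$ changes our rates by a constant factor. In particular, we may split the users into a constant number of independent parts.

**Fact A.1.** *Let $b\in\mathbb C^m$ and $R>0$.*

1. $|e_j(b)|\le R^{-j}\exp\big(R|\sum_lb_l|+R^2\sum_l|b_l|^2/2\big)$.
2. *If the entries of $b$ are independent, then* $\mathbb E|e_j(b)|^2\le R^{-2j}\prod_l(1+2R|\mathbb Eb_l|+R^2\mathbb E|b_l|^2)$.

*Proof.* The number $e_j(b)$ is the coefficient of $w^j$ in $\prod_l(1+wb_l)$. For Part 1, use Cauchy's estimate on $|w|=R$ and the bound $|1+z|\le e^{\operatorname{Re}z+|z|^2/2}$. For Part 2, use Parseval's identity on the same circle and take expectations. ∎

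**Fact A.2.** *Let $q$ be a polynomial of degree at most $k$.*

1. *Among any $k+1$ points of $[-1,1]$ with gaps at least $1/(3k)$, one satisfies $|q|\ge33^{-k}\|q\|_1$.*
2. *For some $R\in[1/2,1]$, we have $|q(z)|\ge33^{-k}\|q\|_1$ on the whole circle $|z|=R$.*

*Proof.* The $j$-th Lagrange basis polynomial has norm at most $(6k)^k/(j!(k-j)!)$. These norms sum to at most $(12k)^k/k!\le33^k$, which proves Part 1.

For Part 2, write $q=a\prod_j(z-\zeta_j)$ and let $q^*(t)=|a|\prod_j(t-|\zeta_j|)$. Then $|q(z)|\ge|q^*(|z|)|$ and $\|q^*\|_1\ge\|q\|_1$. Apply Part 1 to $q^*$ at equally spaced points of $[1/2,1]$. ∎

Our pilot estimate is a standard median of means (see [LM19]).

**Fact A.3.** *If $d=1$ and $\varepsilon\le1/10$, there is an estimate $x_0$ with $|x_0-\mu|\le13\sqrt\alpha$ with probability at least $1-e^{-kN/20}$.*

*Proof.* Form $4k$ disjoint buckets in each batch, each of size at least $1/(8\alpha)$. Take the median of all $4kN$ bucket means. Without corruption, each bucket mean is off by more than $13\sqrt\alpha$ with probability at most $1/20$. By Hoeffding's inequality, less than a $0.14$-fraction are off, with the stated probability. Corruption affects at most a further $0.35$-fraction. ∎

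## B Warm-Up: Nonnegative Functions With Small Mean

**Lemma B.1.** *Let $0<u\le1$, and let $h:\mathbb R\to[0,1]$ satisfy $\mathbb Eh\le u/100$ and $\mathbb Eh^2\le\alpha u$. If $\varepsilon+\gamma\le(cu)^{k+1}$, then $\bar h=\mathbb Eh$ can be estimated within $\alpha u$ with probability $1-\delta$.*

*Proof.* First consider a group of $m\ge(C/u)^{k+1}$ good users. Define
$$E_j(\theta)=\frac1m\sum_ie_j\big(h(x_{i1})-\theta,\dots,h(x_{in})-\theta\big),\qquad
\Theta=\{\theta: E_1(\theta),\dots,E_{k+1}(\theta)>0\}.$$
The identity
$$E_j(\theta-t)=\sum_{l=0}^j\binom{n-l}{j-l}t^{j-l}E_l(\theta)\tag{1}$$
shows that $\Theta$ is a half-line extending to $-\infty$. The group outputs $\sup\Theta$.

Set $\theta_0=\bar h-\alpha u$, so that $|\theta_0|\le u/100$. For $L\subseteq J_i$, let $h_L=\prod_{l\in L}h(y_{il})$. Let $b^L$ consist of the $n-k$ clean entries $h(x_{il})-\theta$ and $k-|L|$ copies of $-\theta$. The $i$-th summand of $E_j(\theta)$ equals $\sum_{|L|\le j}h_L\,e_{j-|L|}(b^L)$. For $j\le k+1$, put
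$$A_j=\frac1m\sum_i\sum_{L\subseteq J_i,\,|L|\le j}h_L\,u^{j-|L|}\ \ge\ u^{k+1}.$$

**Means.** We have $\mathbb EE_{k+1}(\bar h)=0$, because every monomial contains a centered clean entry.

At $\theta_0$, the vector $\mathbb Eb^L$ has $n-k$ entries $\alpha u$ and at most $k$ entries $-\theta_0$. Its power sums satisfy $p_1\ge0.98ku$ and $|p_s|\le1.01ku(u/100)^{s-1}$. Write $e_t=e_t(\mathbb Eb^L)=\mathbb Ee_t(b^L)$. We claim that $e_t\ge(u/4)e_{t-1}$ for $1\le t\le k+1$. If this holds below $t$, Newton's identities give
$$te_t=\sum_{s=1}^t(-1)^{s-1}p_se_{t-s}\ge ku\,e_{t-1}\Big(0.98-\frac{1.01}{24}\Big)\ge\frac{ku}2e_{t-1}.$$
Since $t\le2k$, the claim follows. Hence $\mathbb EE_j(\theta_0)\ge4^{-j}A_j$.

**Variances.** Let $\theta\in\{\theta_0,\bar h\}$, and apply Part 2 of Fact A.1 with $R=u^{-1/2}$. Each clean entry contributes a factor at most $1+4\alpha$, and each other entry at most $2$. Thus $\mathbb Ee_t(b^L)^2\le C^ku^t$. Cauchy–Schwarz over the sets $L$, together with $h_L^2\le h_L$, gives
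$$\operatorname{Var}E_j(\theta)\le \frac{C^kA_j}m\le\frac{C^kA_j^2}{mu^{k+1}}.$$

**Accuracy.** By Chebyshev's inequality, with probability at least $0.9$,
$$E_j(\theta_0)\ge\tfrac124^{-j}A_j\quad(j\le k+1),\qquad E_{k+1}(\bar h)<\tfrac128^{-k-1}A_{k+1}.$$
In particular $\theta_0\in\Theta$. If $\bar h+\alpha u$ were in $\Theta$, then (1) would give $E_{k+1}(\theta_0)\le2^{k+1}E_{k+1}(\bar h)$, contradicting these bounds. So the group's output is within $\alpha u$ of $\bar h$.

Finally, split the users into $G=\lceil20(\varepsilon+\gamma)N\rceil$ groups of size $\lfloor N/G\rfloor\ge(C/u)^{k+1}$, and take the median output. At most $G/20$ groups contain a bad user. By Hoeffding's inequality, the median fails with probability at most $e^{-G/5}\le\delta$. ∎

## C Learning From Obliviously Corrupted Batches in One Dimension

**Theorem C.1.** *If $d=1$ and $\varepsilon+\gamma\le c$, then $\mathfrak M\le C\Delta_1(\varepsilon,\gamma)$, where*
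$$\Delta_1(\varepsilon,\gamma)=\sqrt\alpha(\varepsilon+\gamma)^{\frac1{2k+2}}+\alpha\varepsilon^{\frac1{4k+2}}+\min\{\alpha,\sqrt\alpha\gamma^{\frac1{4k+2}}\}.$$

### C.1 Algorithmic Design and the Key Lemma

Fix $k+1\le r\le2k+1$ and $g:\mathbb R\to[-1,1]$. Let $\mathcal K=\{\pm j/(3k):j\in[3k]\}$. For a batch $x$, write $g_j=g(x_j)$. For $\kappa\in\mathcal K$, define
$$W_\kappa(x;\theta)=\sum_{|S|=r}\omega_S\prod_{j\in S}(g_j+\kappa g_j^2-\theta),\qquad
\omega_S=\exp\Big(-\frac1k\Big(\sum_{j\notin S}g_j\Big)^2-\sum_{j\notin S}g_j^2\Big).$$
Let $\widehat\Psi_\kappa(\theta)$ be the average of this polynomial over all users.

**Lemma C.2 (Root concentration).** *Let $0<u\le\sigma^2\le1$, and suppose that*
$$|\mathbb Eg|\le\alpha\sigma,\qquad\mathbb Eg^2\le\alpha\sigma^2.\tag{2}$$
*Suppose also that $\varepsilon\le(cu)^r$ and $\gamma\le(cu^2/\sigma^2)^r$. With probability $1-\delta$, the following holds for all but at most $k$ values $\kappa\in\mathcal K$: the polynomial $\widehat\Psi_\kappa$ is nonzero and has at least $r-k$ complex roots within $\alpha u$ of $\mathbb E[g+\kappa g^2]$.*

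We apply the lemma to clipped data. Let $X\sim P$, condition on a successful pilot estimate $x_0$ from separate users, and set $Y=X-x_0$. Then $|\mathbb EY|\le13\sqrt\alpha$ and $\mathbb EY^2\le3$. Hence, for $B>0$,
$$\mathbb E(|Y|-B)_+\le\mathbb EY^2/(4B)\le1/B.\tag{3}$$
Let $g_B$ be $Y/B$ clipped to $[-1,1]$. By (3), if $B\ge20/\sqrt\alpha$, then $g_B$ satisfies (2) with $\sigma=20/(B\sqrt\alpha)$.

### C.2 Proof of Theorem C.1

Let $\Delta=A\Delta_1(\varepsilon,\gamma)$ for a large constant $A$. If $\Delta\ge\sqrt\alpha/100$, output $x_0$. Otherwise set
$$B=0\quad\text{if }\Delta\ge\alpha,\qquad B=\max\{\alpha/\Delta,\,20/\sqrt\alpha\}\quad\text{if }\Delta<\alpha.$$
Define $h_\pm=\min\{1,\Delta(\pm Y-B)_+\}$. With $g_0=0$, inequality (3) gives
$$\big|\mathbb EY-B\,\mathbb Eg_B-(\mathbb Eh_+-\mathbb Eh_-)/\Delta\big|\le\Delta.$$

**Tails.** In both cases, $\mathbb Eh_\pm\le2\Delta^2/\alpha$ and $\mathbb Eh_\pm^2\le3\Delta^2$. Lemma B.1 applies with $u=200\Delta^2/\alpha$, because $\varepsilon+\gamma\le(\Delta^2/(A^2\alpha))^{k+1}$. It estimates each $\mathbb Eh_\pm/\Delta$ within $200\Delta$.

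**Bulk.** This term is present only if $\Delta<\alpha$. In that case, the definition of $\Delta$ implies
$$\gamma\le\Big(\frac{\Delta^2}{A^2\alpha}\Big)^{2k+1},\qquad
\varepsilon\le\min\Big\{\frac{\Delta^2}{A^2\alpha^2},\frac{\Delta}{A\sqrt\alpha}\Big\}^{2k+1}.$$
Take $r=2k+1$ and
$$u=\frac\Delta{\alpha B}=\min\Big\{\frac{\Delta^2}{\alpha^2},\frac\Delta{20\sqrt\alpha}\Big\}.$$
Then $u/\sigma^2=\Delta B/400\le1$ and $u^2/\sigma^2=\Delta^2/(400\alpha)$, so Lemma C.2 applies to $g_B$.

Let $m_\kappa$ be a median of the real parts of the roots of $\widehat\Psi_\kappa$, or zero if this polynomial is constant. Outside the exceptional values of $\kappa$, a strict majority of the roots lie near $\mathbb E[g_B+\kappa g_B^2]$, so $m_\kappa$ is within $\alpha u$ of it. Hence at least $2k$ of the $3k$ numbers $(m_\kappa+m_{-\kappa})/2$ are within $\alpha u$ of $\mathbb Eg_B$. Their median, multiplied by $B$, estimates $B\,\mathbb Eg_B$ within $B\alpha u=\Delta$. ∎

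### C.3 Bounds on the Statistic

**Claim C.3.** *Assume (2) with $\sigma\le1$, and let $\theta\in\mathbb C$ with $|\theta|\le3\alpha\sigma$. Every batch satisfies $|W_\kappa(x;\theta)|\le C^k$. For a good user $i$,*
$$\mathbb E|W_\kappa(x_i;\theta)|^2\le C^k\sigma^{2r}V_i,\qquad V_i=\prod_{j\in J_i}\big(1+g(y_{ij})^2/\sigma^2\big).$$

*Proof.* Put $T=\sum_jg_j$ and $U=\sum_jg_j^2$. Let $t\sim\mathcal N(0,2/k)$, so that $\mathbb E_te^{\mathrm its}=e^{-s^2/k}$. Define
$$b_j(\lambda)=(g_j+\kappa g_j^2-\theta)\,e^{\lambda g_j+g_j^2}.$$

**Uniform bound.** Expanding $(T-\sum_{j\in S}g_j)^2$ in $\omega_S$ gives
$$W_\kappa=e^{-T^2/k-U}\,\mathbb E_t\,e_r(b(\lambda)),\qquad\lambda=2T/k+\mathrm it.$$
We have $|b_j|\le Ce^{|\lambda|}(|g_j|+\alpha)$ and $|b_j-g_j|\le Ce^{|\lambda|}(g_j^2+\alpha)$. Consequently,
$$\Big|\sum_jb_j\Big|\le|T|+Ce^{|\lambda|}(U+k),\qquad\sum_j|b_j|^2\le Ce^{2|\lambda|}(U+k).$$
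Part 1 of Fact A.1, with $R=ce^{-|\lambda|}$, gives $|e_r(b)|\le C^ke^{r|\lambda|+|T|+U}$. Since $r\le3k$,
$$|W_\kappa|\le C^ke^{-T^2/k+7|T|}\,\mathbb E_te^{3k|t|}\le C^k.$$

**Second moment.** We also have $W_\kappa=\mathbb E_t[e^{\mathrm itT-U}e_r(b(-\mathrm it))]$. For $b=b(-\mathrm it)$,
$$|b_j|\le C(|g_j|+\alpha\sigma),\qquad|b_j-g_j|\le C\big((1+|t|)g_j^2+\alpha\sigma\big).$$
Thus a clean entry satisfies $|\mathbb Eb_j|\le C(1+|t|)\alpha\sigma$ and $\mathbb E|b_j|^2\le C\alpha\sigma^2$.

Apply Part 2 of Fact A.1 with $R=1/\sigma$. The clean entries together contribute at most $e^{Ck(1+|t|)}$, and the outliers at most $C^kV_i$. Jensen's inequality and $\mathbb E_te^{Ck|t|}\le2e^{C^2k}$ finish the proof. ∎

### C.4 Proof of Lemma C.2

Give each bad user a hypothetical good batch. Let $\Psi_\kappa$ be the expectation of $\widehat\Psi_\kappa$ when these batches are used, and set $V=\frac1N\sum_iV_i\ge1$. Substitute $\theta=\mathbb E[g+\kappa g^2]-\alpha uz$, and define
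$$p(z)=u^{-r}\Psi_\kappa(\theta),\qquad\widehat p(z)=u^{-r}\widehat\Psi_\kappa(\theta).$$

**Noise.** If $|z|\le1$, then $|\theta|\le3\alpha\sigma$. Apply Claim C.3 and Bernstein's inequality at the $(r+1)$-th roots of unity, for each $\kappa$. The bad users change each average by at most $C^k\varepsilon$. Discrete Fourier inversion then shows that, with probability $1-\delta$, for all $\kappa$,
$$\|\widehat p-p\|_1\le C^ku^{-r}\big(\varepsilon+\gamma+\sigma^r\sqrt{\gamma V}\big)\le(C\sqrt c)^kV.\tag{4}$$
Here $c$ is the constant in the hypotheses of the lemma, and $C$ does not depend on it.

**The multiple root.** Let $w_{i,S}$ be the expectation of $\omega_S$ for user $i$. By (2), the sum $\sum_{j\notin S}g_j$ has mean at most $2k$ in absolute value and variance at most $k$. Also $\mathbb E\sum_jg_j^2\le2k$. Jensen's inequality gives $w_{i,S}\ge e^{-7k}$.

For an array $\xi$ supported on the corrupted positions, define
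$$\Phi(z,\xi)=\frac1N\sum_i\sum_{|S|=r}w_{i,S}\prod_{j\in S}(\alpha z+\xi_{ij})=\sum_{l=0}^kz^{r-l}\Phi_l(\xi),$$
where $\Phi_l$ is homogeneous of degree $l$. Since $\alpha^{r-l}\binom{n-l}{r-l}\ge(k/r)^{r-l}\ge3^{-3k}$, we have
$$\Phi(1,\xi)\ge C^{-k}\frac1N\sum_i\prod_{j\in J_i}(1+\xi_{ij})\qquad\text{whenever }\xi\ge0.\tag{5}$$

On the corrupted positions, set $\xi'_{ij}=g(y_{ij})-\mathbb Eg$ and $\xi''_{ij}=g(y_{ij})^2-\mathbb Eg^2$. The entries in $S$ are independent of each other and of $\omega_S$. Therefore
$$p(z)=\Phi\big(z,(\xi'+\kappa\xi'')/u\big)=z^{r-k}q_\kappa(z),\qquad\deg q_\kappa\le k.$$

**Signal.** We have $\mathbb Eg^2/\sigma^2\le\alpha$. Comparing factor by factor with the array $g(y_{ij})^2/\sigma^2$, and using (5), gives
$$\Phi(2,\xi''/\sigma^2)\ge C^{-k}V.$$
Hence some $l\le k$ satisfies $|\Phi_l(\xi''/\sigma^2)|\ge C^{-k}V$. Since $u\le\sigma^2$, the same bound holds for $|\Phi_l(\xi''/u)|$.

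The number $\Phi_l(\xi''/u)$ is the coefficient of $\kappa^l$ in $\Phi_l((\xi'+\kappa\xi'')/u)$, which in turn is a coefficient of $q_\kappa$. By Part 1 of Fact A.2, $\|q_\kappa\|_1\ge C^{-k}V$ for all but at most $k$ values $\kappa\in\mathcal K$.

For each such $\kappa$, Part 2 of Fact A.2 gives a circle of radius in $[1/2,1]$ on which $|p|\ge C^{-k}V$. For small enough $c$, this exceeds the bound (4). By Rouché's theorem, $\widehat p$ is nonzero and has at least $r-k$ roots inside that circle. ∎

## D Learning From Obliviously Corrupted Batches in High Dimension

**Lemma D.1.** *If $\rho\le c$, then $\mathfrak M\le C\Delta_1(\varepsilon,\gamma+d/N)$.*

*Proof.* Take a $1/2$-net of the unit sphere of size at most $5^d$. For each $v$ in it, use Theorem C.1 with failure probability $\delta/5^d$ to obtain an estimate $m_v$ of $\langle v,\mu\rangle$. A minimizer of $\max_v|\langle v,\theta\rangle-m_v|$ is within $4\max_v|\langle v,\mu\rangle-m_v|$ of $\mu$. ∎

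*Proof of the upper bounds in Theorem 1.4.* Lemma D.1 gives $O(\Delta^*)$ if $\Delta^*\gtrsim\alpha$. It also does so if $d\le2^k$, because then $d/N\le2^k\gamma$. For the general bound, set
$$\ell=\min\big\{k,\lceil\log(1/\rho)/k\rceil\big\},\qquad r=k+\lceil k/\ell\rceil,\qquad L=3\ell,\qquad\Delta=A\sqrt\alpha\,\rho^{1/(2r)},$$
where $A$ is a large constant. Then $\ell^2\le\min\{k^2,2\log(1/\rho)\}$.

We first check that $\Delta=O(\Delta^*)$. If $\ell=k$, then $r=k+1$. Otherwise,
$$\Big(\frac1{2k+2}-\frac1{2r}\Big)\log\frac1\rho\le\frac{\log(1/\rho)}{2k\ell}\le\frac12.$$
If $\Delta>\sqrt\alpha/20$, Lemma D.1 already suffices, so assume $\Delta\le\sqrt\alpha/20$.

**Candidates in each direction.** Let $\mathcal N$ be a $1/(2L^2)$-net of the sphere of size at most $(5L^2)^d$. For each $v\in\mathcal N$, compute a pilot estimate $x_v$ of $\langle v,\mu\rangle$ from the first third of the users. On the second third, apply Lemma C.2 to the projected data with $g=g_{1/\Delta}$ and $u=\sigma^2=400\Delta^2/\alpha$. The union bound over $\mathcal N$ replaces $\gamma$ by at most $Ck\rho$, so the hypotheses hold for large $A$.

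Rescale each root $\theta$ to $x_v+\theta/\Delta$. Call a real number *plausible for $v$* if at least $5k$ of the $6k$ polynomials are nonzero and have at least $r-k$ rescaled roots within $404\Delta$ of it. By Lemma C.2, (3) and $\mathbb Eg^2\le3\Delta^2$, with probability $1-\delta/2$ the number $\langle v,\mu\rangle$ is plausible for every $v\in\mathcal N$.

By counting roots, a set of numbers plausible for $v$ with gaps exceeding $808\Delta$ has size at most $6r/(5(r-k))\le L$.

**Candidate vectors.** Call a vector plausible if its projection on every $v\in\mathcal N$ is plausible. We claim that there are no $L+1$ plausible vectors with pairwise distances exceeding $1616L^2\Delta$.

Suppose there are, and let $a_1,\dots,a_m$ be their normalized pairwise differences, with $m\le L^2$. Following Bang [Ban51], choose signs that maximize the norm of $w=\sum_j\pm a_j$. No sign flip increases the norm, so $|\langle w,a_j\rangle|\ge1$ for every $j$. Also $\|w\|_2\le L^2$. The net point $v$ nearest to $w/\|w\|_2$ therefore satisfies $|\langle v,a_j\rangle|\ge1/(2L^2)$ for all $j$. The $L+1$ projections on $v$ then have gaps exceeding $808\Delta$, a contradiction.

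Take a maximal set of plausible vectors with pairwise distances exceeding $1616L^2\Delta$. Its span has dimension at most $3k$ and passes within $1616L^2\Delta$ of $\mu$. Apply Lemma D.1 to the last third of the users, projected onto this span. It estimates the projection of $\mu$ within $O(\Delta^*)$. The total error is $O(\ell^2\Delta^*)$. ∎

**Corollary D.2.** *If $\varepsilon=0$ and $n\le d$, error $O(\sqrt{\alpha/d})$ is achievable with probability $0.9$ using $d^{O(k)}$ users and $d^{O(k)}$ arithmetic operations.*

*Proof.* Apply Theorem C.1 to each coordinate with $\delta=1/(10d)$ and $N=\lceil Cd^{4k+2}\log(10d)\rceil$. Each coordinate has error $O(\sqrt\alpha/d)$. The estimator sums $n^{O(k)}$ terms per user, takes medians, and approximates roots of polynomials of degree at most $2k+1$. ∎

## E Hardness

We use two standard testing arguments. The first is the contamination argument of [CGR18].

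**Fact E.1.** *Let $M_0,M_1$ be batch laws for distributions on $\mathbb R$ with variances at most $1$ and means $\mu_0,\mu_1$. If $\mathrm{TV}(M_0,M_1)\le\varepsilon/10$ or $\mathrm{KL}(M_0\|M_1)\le\gamma/4$, then $\mathfrak M\ge|\mu_0-\mu_1|/2$.*

*Proof.* In the first case, there are $\varepsilon'\le\varepsilon/10$ and laws $Q_0,Q_1$ with
$$(1-\varepsilon')M_0+\varepsilon'Q_0=(1-\varepsilon')M_1+\varepsilon'Q_1.$$
Make each user bad independently with probability $\varepsilon'$, and draw the bad batches from $Q_0$ or $Q_1$ respectively. By Markov's inequality, the budget is exceeded with probability at most $1/10$; in that event, make no user bad. The two error probabilities of any test sum to at least $0.8$.

In the second case, the Bretagnolle–Huber inequality bounds that sum below by $\frac12e^{-N\cdot\mathrm{KL}}\ge\frac12\delta^{1/4}>2\delta$. ∎

**Fact E.2.** *Let $R$ be a distribution, let $H$ be a set with $0<R(H)<1$, and let $T$ count the entries of a batch that lie in $H$. Every mixture of the laws $R^{\otimes n}(\cdot\mid T=j)$, $0\le j\le k$, is a batch law for $R(\cdot\mid H^c)$.*

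*Proof.* The adversary draws $j$ and picks $k$ random positions. It fills a random $j$ of them from $R(\cdot\mid H)$ and the others from $R(\cdot\mid H^c)$. ∎

Lemmas E.3 and E.4 below together prove the lower bound in Theorem 1.4.

### E.1 The Exponent $1/(2k+2)$

**Lemma E.3.** $\mathfrak M\ge c\sqrt\alpha\,\rho^{1/(2k+2)}$.

*Proof.* If $R(H)=q$, then
$$\pi:=R^{\otimes n}(T>k)\le\binom n{k+1}q^{k+1}\le(eq/\alpha)^{k+1}.$$

**Dependence on $\varepsilon$ and $\gamma$.** Take $q=c\alpha(\varepsilon+\gamma)^{1/(k+1)}$, so that $\pi\le\max\{\varepsilon,\gamma\}/10$. Let $R$ put mass $q$ on $H=\{q^{-1/2}\}$ and the remaining mass on $0$. Then $M_1=R^{\otimes n}$ is a batch law for $R$. By Fact E.2, $M_0=R^{\otimes n}(\cdot\mid T\le k)$ is a batch law for the point mass at $0$. We have $\mathrm{TV}=\pi$ and $\mathrm{KL}(M_0\|M_1)\le2\pi$, while the means differ by $\sqrt q$. Apply Fact E.1.

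**Dependence on $d$.** We may assume $d\ge2$, since $1/N\le\gamma$. Take $q=c\alpha(d/N)^{1/(k+1)}$, so that $\pi\le d/(100N)$. Let $\mathbf b_1,\dots,\mathbf b_d$ be the standard basis and let $a=\sqrt{d/(2q)}$. Let $R$ put mass $q/d$ on each $\pm a\mathbf b_j$ and the remaining mass on $0$.

For $v\in\{\pm1\}^d$, set $H_v=\{-av_j\mathbf b_j:j\in[d]\}$ and $P_v=R(\cdot\mid H_v^c)$. The second-moment matrix of $P_v$ is at most $\mathbb I_d$, and its mean is $sv$ with $s\ge\sqrt{q/(2d)}$. An estimate within $\sqrt q/3$ of this mean therefore gets at least $3d/4$ signs right.

Draw $v$ uniformly. If the data had law $R^{\otimes nN}$, getting that many signs right would have probability at most $e^{-d/8}$. By Fact E.2, the adversary can give the data a density at most $(1-\pi)^{-N}\le e^{d/50}$ with respect to $R^{\otimes nN}$. The success probability is thus at most $e^{-d/10}<0.9$. ∎

### E.2 The Exponent $1/(4k+2)$

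**Lemma E.4.** $\mathfrak M\ge c\,\alpha\varepsilon^{1/(4k+2)}$ *and* $\mathfrak M\ge c\min\{\alpha,\sqrt\alpha\gamma^{1/(4k+2)}\}$.

*Proof.* Let $r=2k+1$, $0<p\le1/4$ and $q=p+\eta$, where $0<\eta\le\alpha p/20$. Let $F_\theta$ be the mass function of $\mathrm{Ber}(\theta)^{\otimes n}$. Set $\chi_\theta(1)=1/\theta$ and $\chi_\theta(0)=-1/(1-\theta)$, applied entrywise to vectors. Then $\partial_\theta^jF_\theta(x)=j!\,e_j(\chi_\theta(x))F_\theta(x)$. Define
$$M_p=F_p\sum_{j=0}^k\frac{\binom kj}{\binom{2k}j}e_j(\eta\chi_p),\qquad
M_q=F_q\sum_{j=0}^k\frac{\binom kj}{\binom{2k}j}e_j(-\eta\chi_q).$$
Let $w(\theta)=(\theta-p)^k(\theta-q)^k/(2k)!$. Repeated integration by parts gives Hermite's identity
$$\int_p^qw(\theta)\,\partial_\theta^rF_\theta\,d\theta=\Big[\sum_{j=0}^{2k}(-1)^jw^{(2k-j)}(\theta)\,\partial_\theta^jF_\theta\Big]_p^q=M_q-M_p.\tag{6}$$
The terms with $j>k$ vanish because $w$ has $k$-fold zeros at both endpoints. Note also that $\int_p^q|w|\le\eta^r/(2k)!$.

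**These are batch laws.** For $y\in\mathbb R^k$, the Beta integral gives
$$G(y):=\sum_{j=0}^k\frac{\binom nj}{\binom{2k}j}e_j(y)=n\binom{n-1}{2k}\int_0^1s^k(1-s)^{n-2k-1}\prod_{l=1}^k(s+y_l)\,ds.$$
Suppose $\|y\|_\infty\le\alpha/20$. The integrand is at least $-(\alpha^2/200)^k$ on $[0,\alpha/20]$ and is nonnegative elsewhere. On $[\alpha/2,\alpha]$ it is at least $(\alpha^2/14)^k$, because $(1-\alpha)^n\ge3^{-k}$. Since $\binom{n-1}{2k}\ge(3\alpha)^{-2k}$, we obtain $G(y)\ge C^{-k}$.

For a uniformly random $k$-set $J\subseteq[n]$,
$$M_p(x)=F_p(x)\,\mathbb E_J\,G(\eta\chi_p(x_J)).$$
We have $|\eta\chi_p|\le\alpha/20$, and $\chi_p$ has mean zero under $\mathrm{Ber}(p)$. So $G(\eta\chi_p)$ is a probability density with respect to $\mathrm{Ber}(p)^{\otimes k}$. An adversary who fills $J$ from this density produces exactly $M_p$. Thus $M_p$ is a batch law for $\mathrm{Ber}(p)$, and $M_p\ge C^{-k}F_p$. The same argument shows that $M_q$ is a batch law for $\mathrm{Ber}(q)$.

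**Dependence on $\varepsilon$.** We have $\sum_x|\partial_\theta^rF_\theta(x)|\le(2n)^r$. By (6), $\mathrm{TV}(M_p,M_q)\le(C\eta/\alpha)^r$. For $\varepsilon>0$, choose $p=c\varepsilon^{1/r}$ and $\eta=\alpha p/20$, so this distance is at most $\varepsilon/10$. Multiply the data by $q^{-1/2}$. The variances are then at most $1$, and the means differ by $\eta/\sqrt q\ge c\alpha\varepsilon^{1/(2r)}$. Apply Fact E.1.

**Dependence on $\gamma$.** Take $p=1/4$, and let $\|\cdot\|$ be the norm of $L^2(F_p)$. For complex $\zeta$ with $|\zeta-p|\le2\sqrt\alpha$,
$$\|F_\zeta/F_p\|^2=\Big(1+\frac{|\zeta-p|^2}{p(1-p)}\Big)^n\le C^k.$$
Cauchy's estimate gives $\|\partial_\theta^rF_\theta/F_p\|\le C^kr!\,\alpha^{-r/2}$ for $\theta\in[p,q]$. Combining this with (6),
$$\mathrm{KL}(M_q\|M_p)\le\sum_x\frac{(M_q-M_p)^2}{M_p}\le C^k\Big\|\frac{M_q-M_p}{F_p}\Big\|^2\le\Big(\frac{C\eta^2}\alpha\Big)^r.$$
Choose $\eta=c\min\{\alpha,\sqrt\alpha\gamma^{1/(2r)}\}$ and apply Fact E.1. ∎

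### E.3 Proof of Theorem 1.5

Let $K=\lceil10^4/\alpha\rceil$, $q=1/K$, $D=\lfloor d/K\rfloor$ and $t=\lceil k/2\rceil$. Since $\alpha d\ge C$, the integer $D=\Theta(\alpha d)$ is large, and $\tau\ge D^{-k/12}$.

**Matching moments.** Let $b$ be the mass function of $\mathrm{Bin}(n,q)$. Let $L_0,\dots,L_t$ be the Lagrange basis for the nodes $0,\dots,t$. On $\{0,\dots,k\}$, define
$$\widetilde b(j)=b(j)+\mathbf 1\{j\le t\}\sum_{i>k}b(i)L_j(i).$$
By construction, $\widetilde b$ and $b$ integrate every polynomial of degree at most $t$ to the same value.

Put $\lambda=q/\alpha\le10^{-4}$. For $i>k$, we have $b(i)\le(e\lambda)^i$ and $|L_j(i)|=\binom ij\binom{i-j-1}{t-j}\le4^i$. The correction is therefore at most $2(11\lambda)^{k+1}$ in absolute value. For $j\le t$, we have $b(j)\ge3^{-k}\lambda^{(k+1)/2}$, which is larger. Hence $\widetilde b$ is a probability distribution and $\widetilde b\le2b$.

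**The instances.** Index $DK$ basis vectors by $[D]\times[K]$, and let $R$ be uniform on these vectors scaled by $\sqrt{DK/2}$. For $v\in[K]^D$, let $H_v$ consist of the points indexed by $(i,v_i)$, $i\in[D]$. Then $R(H_v)=q$, and $P_v=R(\cdot\mid H_v^c)$ has covariance at most $\mathbb I_d$.

Let $T_v$ count the entries of a batch in $H_v$. By Fact E.2, the law $M_v$ with density
$$1+\phi_v=\widetilde b(T_v)/b(T_v)$$
with respect to $R^{\otimes n}$ is a batch law for $P_v$. Here $\widetilde b$ is extended by zero, so $|\phi_v|\le1$.

Draw $m=\lfloor e^{D^{1/3}/4}\rfloor$ vectors $v$ independently and uniformly. By Hoeffding's inequality and a union bound, we may fix them so that every pair agrees on a fraction $q\pm D^{-1/3}/2$ of the coordinates. Any two then differ in at least $D/2$ coordinates, so their means are at distance at least $\sqrt{q/2}$. An estimate with error $c\sqrt\alpha$ identifies $v$.

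**Correlations.** Let $\chi_v=(\mathbf 1_{H_v}-q)/\sqrt{q(1-q)}$. For distinct members of the family, $|\mathbb E_R\chi_v\chi_{v'}|\le D^{-1/3}$.

Expand $\phi_v$ in the orthonormal functions $\prod_{j\in S}\chi_v(x_j)$. The coefficients $c_S$ do not depend on $v$, and $\sum_Sc_S^2\le1$. They vanish for $|S|\le t$, because the conditional expectation of such a product given $T_v$ is a polynomial of degree at most $t$. Hence, in $L^2(R^{\otimes n})$,
$$|\langle\phi_v,\phi_{v'}\rangle|=\Big|\sum_{|S|>t}c_S^2(\mathbb E_R\chi_v\chi_{v'})^{|S|}\Big|\le D^{-(t+1)/3}\le\tau^2/2.$$

**Counting queries.** Suppose a query $\psi$ satisfies $|\langle\psi,\phi_v\rangle|>\tau$ for $s$ members of the family. With suitable signs, Cauchy–Schwarz gives
$$s^2\tau^2\le\Big\|\sum\pm\phi_v\Big\|^2\le s+s^2\tau^2/2,$$
so $s\le2/\tau^2$.

Let the oracle answer with the expectation under $R^{\otimes n}$ whenever that answer is valid. Fix the algorithm's randomness and run it on these answers. Its $Q$ queries invalidate this run for at most $2Q/\tau^2$ members. Its output is correct for at most one of the others. Averaging over the randomness and the family gives $2m/3\le1+2Q/\tau^2$, which proves the theorem. ∎

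### E.4 Obliviousness Is Needed for Consistency

We close with an elementary comparison.

**Proposition E.5.** *If the adversary may inspect each batch before replacing $k$ entries, then the minimax error is at least $\alpha/10$ for every $N$, even when $\varepsilon=0$.*

*Proof.* Suppose the odds $q/(1-q)$ equal $1+1/n$ times the odds of $p$. Then
$$\frac{\Pr[\mathrm{Bin}(n,q)=j]}{\Pr[\mathrm{Bin}(n,p)=j-1]}\ \propto\ \frac{n-j+1}j\Big(1+\frac1n\Big)^j$$
is nonincreasing in $j$. Hence $\mathrm{Bin}(n,q)$ lies stochastically between $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(n,p)+1$.

Iterate this $k$ times from $p=1/2$. We obtain $q\ge1/2+\alpha/5$ such that the quantile coupling of $\mathrm{Bin}(n,q)$ and $\mathrm{Bin}(n,1/2)$ has difference between $0$ and $k$. By changing that many randomly chosen ones to zeros, the adversary turns $\mathrm{Ber}(q)^{\otimes n}$ exactly into $\mathrm{Ber}(1/2)^{\otimes n}$. ∎
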